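\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\NatP}{\mathbb{N}_+}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prop}{\mathit{AP}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\PHS}{\mathsf{PHS}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\PLTL}{\mathsf{PLTL}}
\newcommand{\NFA}{\mathsf{NFA}}
\newcommand{\PAB}{\mathsf{P}(\mathsf{AB})}
\newcommand{\ABB}{\mathsf{AB\overline{B}}}
\newcommand{\PABB}{\mathsf{P}(\ABB)}
\newcommand{\Ku}{\mathcal{K}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Du}{\mathcal{D}}
\newcommand{\Mach}{\mathcal{M}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\ex}[1]{\langle\mathrm{#1}\rangle}
\newcommand{\un}[1]{[\mathrm{#1}]}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\rgt}{\mathit{right}}
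\newcommand{\fr}{\mathit{fr}}
\newcommand{\Lo}{\mathit{lo}}
\newcommand{\Hi}{\mathit{hi}}
\newcommand{\Mid}{\mathit{mid}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Irrational and Undecidable Trade-offs in\\
Parametric Interval Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric $\HS$ ($\PHS$), introduced by Bozzelli and Peron, adds parametric bounds on the length of intervals to Halpern and Shoham's logic, interpreted over traces under homogeneity. Each parameter is either upward or downward, and the known decision procedures set all downward parameters to~$1$. Here, we study the trade-off between the two kinds. For a formula with one downward parameter $\ell$ and one upward parameter $u$, let $\opt(\ell)$ be the least $u$ for which the formula is satisfiable. We show that $\opt(\ell)/\ell$ has a limit in $[0,\infty]$, the \emph{slope} of the formula, and that a finite slope can be computed to any precision. We then show that this cannot be improved to an exact description, already for parametric $\LTL$. For every positive real algebraic number $\theta$, some formula is satisfiable exactly when $u\geq\theta\ell$, and checking whether the slope equals the golden ratio is $\Pi^0_1$-complete. Analogous results hold for model checking. With a second upward parameter, the lexicographically optimal limit ratios need not even be computable real numbers.
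\end{abstract}

\section{Introduction}

\textbf{Parametric interval temporal logic $\PHS$.}
Halpern and Shoham's logic $\HS$~\cite{HS91} evaluates formulas on intervals and moves between intervals along Allen's relations. Over traces, and under the homogeneity assumption, it defines the same properties as $\LTL$ but is exponentially more succinct~\cite{BMMPS19}. Bozzelli and Peron~\cite{BP22} introduced its parametric extension $\PHS$, where a modality may compare the length of the selected interval with a parameter. As in parametric $\LTL$ ($\PLTL$)~\cite{AETP01}, there are two kinds of parameters. Increasing an \emph{upward} parameter, such as a deadline, weakens a formula. Increasing a \emph{downward} parameter, such as a minimal duration, strengthens it.

It is shown in~\cite{BP22} that one can decide whether some parameter valuation makes a $\PHS$ formula satisfiable, or true on all traces of a Kripke structure. For the fragment $\PABB$, which contains $\PLTL$, both problems are \textsc{Expspace}-complete, and doubly exponential parameter values are sufficient and sometimes necessary. The first step of these procedures replaces every downward parameter by~$1$. The resulting bounds therefore do not say how much a deadline has to grow when a longer minimal duration is required.\medskip

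\noindent\textbf{Sets of parameter valuations.}
For $\PLTL$ formulas with parameters of only one kind, optimal valuations can be computed under several criteria~\cite{AETP01}. The alternating color technique~\cite{KPV09} determines an optimal upward parameter within a factor of two, also in games~\cite{TWZ16}. For a single given execution, valuations of parameters of both kinds are studied in~\cite{ADMN11,FFP14}.

For satisfiability and model checking with both kinds of parameters, the set of valuations is much less understood. Identifying an upward parameter with a downward one leads to undecidability~\cite{AETP01}. The same happens for lower/upper bound parametric timed automata~\cite{HRSV02,BL09}, so that their sets of valuations cannot be computed as finite unions of polyhedra~\cite{JLR15} (see the survey~\cite{And19}). These negative results concern the diagonal $u=\ell$, where two bounds combine into an equality test. They are compatible with a very simple picture at large scale. For example, they do not exclude that the least feasible $u$ is always $r\ell+O(1)$ for a rational $r$ that can be computed from the formula.\medskip

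\noindent\textbf{Our contribution.}
We determine how far the results of~\cite{BP22} extend to this large-scale picture. Consider formulas with one downward parameter $\ell$ and one upward parameter $u$. For full $\PHS$, we show that the least feasible $u$, divided by $\ell$, converges to a \emph{slope}. One can decide whether the slope is finite and, if so, compute it to any precision (Theorem~\ref{th:approx}).

Our main results show that approximation is the best one can do. They hold already for $\PLTL$, hence for the fragment $\PAB$ of $\PHS$.
\begin{itemize}
\item For every positive real algebraic number $\theta$, there is a formula which is satisfiable exactly for the pairs $(\ell,u)$ with $u\geq\theta\ell$ (Theorem~\ref{th:algebraic}).
\item Checking whether the slope of a formula is the golden ratio is $\Pi^0_1$-complete. No algorithm produces, for every formula with finite slope, a nonzero integer polynomial vanishing at the slope (Theorem~\ref{th:undec} and Corollary~\ref{cor:undec}).
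\item With a second upward parameter, every left-computably enumerable real in $(0,1)$ occurs as a lexicographically optimal limit ratio (Theorem~\ref{th:three}).
\end{itemize}
The two-parameter results have counterparts for model checking. We are not aware of an earlier example of an irrational slope for any of these logics.

Some ingredients come from earlier work. Theorem~\ref{th:approx} refines the alternating color technique. The balance argument for Theorem~\ref{th:algebraic} is that of von Neumann's model of an expanding economy~\cite{vN45}, and the passage from real to integer time is the rounding argument of~\cite{HMP92}. Miller~\cite{Mil00} proved undecidability for timed automata with irrational constants, and we borrow from that setting the idea of storing a counter as a multiple of an irrational number modulo~$1$. We have neither irrational constants nor equality tests on durations. The main new step is a system of one-sided constraints which are all forced to be tight at its critical ratio (Lemma~\ref{lem:rigid}).

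\section{Preliminaries}

Let $\NatP=\Nat\setminus\{0\}$. A \emph{trace} is an infinite word over $2^{\Prop}$, for a finite set $\Prop$ of propositions. A \emph{Kripke structure} $\Ku$ is a finite graph with an initial state, in which each state has a successor and a label in $2^{\Prop}$. Its traces are the label sequences of the infinite paths from the initial state. We write B\"uchi $\NFA$ for a nondeterministic B\"uchi word automaton.\medskip

\noindent\textbf{Syntax and semantics of $\PHS$.}
An interval $[i,j]$, with $i\leq j$ in $\Nat$, has length $j-i+1$. Except in Subsection~\ref{sec:three}, \emph{formulas have one downward parameter $\ell$ and one upward parameter $u$}. We use the same letters for their values, so a valuation is a pair $(\ell,u)\in\NatP^2$. The formulas of $\PHS$ are
\[
\varphi::=\top\mid p\mid\neg p\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid
\ex{X}\varphi\mid\un{X}\varphi\mid
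\ex{X}_{\prec u}\varphi\mid\ex{X}_{\succ\ell}\varphi\mid
\un{X}_{\prec\ell}\varphi\mid\un{X}_{\succ u}\varphi,
\]
where $p\in\Prop$, ${\prec}\in\{<,\leq\}$, ${\succ}\in\{>,\geq\}$, and $X$ names one of Allen's relations or its reflexive closure. A proposition holds on an interval if it holds at all its positions. The modalities $\ex{X}$ and $\un{X}$ quantify existentially and universally over the $X$-related intervals, and a subscript restricts the length of these intervals. We write $(w,\ell,u)\models\varphi$ if $\varphi$ holds on the interval $[0,0]$ of $w$ under $(\ell,u)$.

We need only two relations explicitly: $A$ leads from $[i,j]$ to the intervals $[j,k]$, and $B$ leads to the proper prefixes of $[i,j]$. The fragment $\PAB$ uses only these two, and $\PABB$ also uses the inverse of $B$. The logics $\HS$ and $\ABB$ are the parameter-free parts of $\PHS$ and $\PABB$, and in them we use negation freely. The formula $\rgt(\psi)=\ex{A}(\neg\ex{B}\top\wedge\psi)$ evaluates $\psi$ at the right endpoint of the current interval.

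The set $S(\varphi)$ consists of the valuations under which some trace satisfies $\varphi$. The sets $S(\Ku,\varphi)$ and $V(\Ku,\varphi)$ consist of those under which some trace of $\Ku$, respectively every trace of $\Ku$, satisfies $\varphi$. Each of these sets $W$ is \emph{monotone}: if $(\ell,u)\in W$, $\ell'\leq\ell$ and $u'\geq u$, then $(\ell',u')\in W$. By dualizing all operators and exchanging the names of the parameters, we get a formula $\overline{\varphi}$ such that $(w,\ell,u)\models\varphi$ iff $(w,u,\ell)\not\models\overline{\varphi}$.

\begin{proposition}[{\cite[Proposition~7]{BP22}}]\label{prop:nfa}
The models of an $\HS$ formula are accepted by a B\"uchi $\NFA$ computable from the formula. For an $\ABB$ formula, the automaton has at most doubly exponential size.
\end{proposition}

\noindent\textbf{Parametric $\LTL$.}
$\PLTL$ adds the operators $\Ev_{\leq u}$ and $\Alw_{\leq\ell}$ to $\LTL$ in positive normal form. At position $i$, the formula $\Ev_{\leq u}\psi$ requires $\psi$ somewhere in $[i,i+u]$, and $\Alw_{\leq\ell}\psi$ requires $\psi$ everywhere in $[i,i+\ell]$. The logic is closed under $\varphi\mapsto\overline{\varphi}$, and it translates effectively into $\PAB$~\cite[Proposition~3]{BP22}. Since an interval of length $k$ spans distance $k-1$, we translate $\Ev_{\leq u}\psi$ as ``$\psi$ holds now, or $\ex{A}_{\leq u}\rgt(\psi)$ holds at the next position'', and dually for $\Alw_{\leq\ell}$. In this way the parameter values are preserved exactly.

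\section{Slopes of $\PHS$ formulas}

In this section, we define slopes and show that they exist and can be approximated. For a monotone set $W\subseteq\NatP^2$, let $\opt_W(\ell)$ be the least $u$ with $(\ell,u)\in W$, or $\infty$ if there is none. The \emph{slope} of $W$ is
\[
\sigma(W)=\lim_{\ell\to\infty}\opt_W(\ell)/\ell\ \in[0,\infty],
\]
provided that the limit exists. The \emph{dual} of $W$ is the monotone set $W^*=\{(\ell,u)\mid(u,\ell)\notin W\}$. It relates model checking to satisfiability.

\begin{proposition}\label{prop:dual}
\begin{enumerate}
\item If $W$ has slope $\sigma$, then $W^*$ has slope $1/\sigma$, where $1/0=\infty$ and $1/\infty=0$.
\item $V(\Ku,\varphi)=S(\Ku,\overline{\varphi})^*$.
\item Given a $\PLTL$ formula $\varphi$, one can construct $\Ku$ such that $V(\Ku,\Next\overline{\varphi})=S(\varphi)^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a real $t>0$, we have $\opt_W(\lceil t\ell\rceil)/\ell\to t\sigma$. Hence, for all large $\ell$, the pair $(\ell,\lceil t\ell\rceil)$ is in $W^*$ if $t\sigma>1$, and outside $W^*$ if $t\sigma<1$. This gives~(1). Item~(2) holds by definition. For~(3), take the complete graph on $2^{\Prop}$, with each state labeled by itself. Then $S(\Ku,\Next\varphi)=S(\varphi)$, and~(2) applies.
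\end{proof}

\noindent\textbf{Counting ticks.}
We fix fresh propositions $c_L$ and $c_U$. A \emph{marking} of a trace $w$ adds each of them to position $0$ and to infinitely many other positions. A position carrying $c_L$ is an \emph{$L$-tick}, and an \emph{$L$-block} extends from an $L$-tick to the position before the next one. We define $U$-ticks and $U$-blocks in the same way.

For $c\in\{c_L,c_U\}$, let $\gamma_1=\rgt(c)$ and $\gamma_{k+1}=\rgt(c)\wedge\ex{B}\gamma_k$. The formula $\gamma_k\vee\ex{B}\gamma_k$ says that $c$ occurs at least $k$ times in the current interval. Thus, for integers $a\geq1$ and $b\geq2$, there are formulas $\mathit{short}$ and $\mathit{long}$ saying ``at most $a$ $U$-ticks'' and ``at least $b$ $L$-ticks''. Let $\varphi_{a,b}$ be the $\HS$ formula obtained from $\varphi$ by the recursive replacements
\[
\begin{array}{ll}
\ex{X}_{\prec u}\psi\ \mapsto\ \ex{X}(\mathit{short}\wedge\psi),\qquad&
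\un{X}_{\succ u}\psi\ \mapsto\ \un{X}(\mathit{short}\vee\psi),\\[2pt]
\ex{X}_{\succ\ell}\psi\ \mapsto\ \ex{X}(\mathit{long}\wedge\psi),&
\un{X}_{\prec\ell}\psi\ \mapsto\ \un{X}(\mathit{long}\vee\psi).
\end{array}
\]

\begin{lemma}\label{lem:ticks}
Let $w'$ be a marking of $w$.
\begin{enumerate}
\item If $(w,\ell,u)\models\varphi$, all $L$-blocks have length at most $\ell/b$, and all $U$-blocks have length at least $u/a$, then $w'\models\varphi_{a,b}$.
\item If $w'\models\varphi_{a,b}$, all $L$-blocks have length at least $\ell/(b-1)$, and all $U$-blocks have length at most $u/(a+1)$, then $(w,\ell,u)\models\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case~(1), every interval of length at least $\ell$ satisfies $\mathit{long}$, and every interval of length at most $u$ satisfies $\mathit{short}$. In case~(2), every interval satisfying $\mathit{long}$ has length greater than $\ell$, and every interval satisfying $\mathit{short}$ has length less than $u$. Both claims follow by induction on $\varphi$, which is in positive normal form.
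\end{proof}

\begin{lemma}\label{lem:resize}
Let a B\"uchi $\NFA$ with $n$ states accept $B_0B_1\cdots$, where each $B_i$ is a concatenation of at least $2n+1$ non-empty words, called its pieces. Let $m\geq2n+1$. By deleting and repeating pieces other than the first one of each $B_i$, one can obtain an accepted word in which each $B_i$ has between $m$ and $m+n$ pieces.
\end{lemma}
\begin{proof}
Fix an accepting run. In $B_i$, protect the first piece and, if the run visits an accepting state in $B_i$, one piece where it does so. At least $2n-1$ pieces remain, so some $n$ of them are consecutive. Two of their $n+1$ boundary states coincide. This gives a cycle of at most $n$ unprotected pieces. If $B_i$ has fewer than $m$ pieces, repeat the cycle until it has at least $m$. If it has more than $m+n$, delete the cycle and iterate. The protected pieces survive, so the run remains accepting.
\end{proof}

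\noindent\textbf{Approximating the slope.}
Let $W=S(\Ku,\varphi)$; for $W=S(\varphi)$, omit $\Ku$ in what follows. By Proposition~\ref{prop:nfa} and a product with $\Ku$, we can build a B\"uchi $\NFA$ $\Au_{a,b}$ for the models of $\varphi_{a,b}$ whose projection to $\Prop$ is a trace of $\Ku$.

Given rationals $0<r<r'$, choose $a,b$ with $r\leq a/b$ and $(a+1)/(b-1)\leq r'$. Let $n$ be the number of states of $\Au_{a,b}$. We check whether $\Au_{a,b}$ accepts a marking whose $L$-ticks and $U$-ticks coincide and whose blocks all have length at least $2n+1$. This is an emptiness test for a B\"uchi $\NFA$.
\begin{itemize}
\item Suppose that it does. Apply Lemma~\ref{lem:resize} to the blocks, with letters as pieces. By Lemma~\ref{lem:ticks}(2), $((b-1)m,(a+1)(m+n))\in W$ for all $m\geq2n+1$. By monotonicity, $\limsup\opt_W(\ell)/\ell\leq r'$.
\item Suppose that it does not. Then $(bm,am)\notin W$ for all $m\geq2n+1$, since otherwise we could mark the multiples of $m$ and apply Lemma~\ref{lem:ticks}(1). Hence $\liminf\opt_W(\ell)/\ell\geq r$.
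\end{itemize}
If the lower limit were smaller than the upper limit, both conclusions would fail for $r<r'$ chosen strictly between them. Thus $\sigma(W)$ exists, and the test certifies either $\sigma(W)\leq r'$ or $\sigma(W)\geq r$.\medskip

\noindent\textbf{Extreme slopes.}
Now let $n$ be the number of states of $\Au_{1,2}$, and let $m_0=2n+1$.

Assume that $\sigma(W)<\infty$. Then $(2m_0,u)\in W$ for some $u$. On a witnessing trace, put $L$-ticks at the multiples of $m_0$ and $U$-ticks at the multiples of $m_0^2u$. By Lemma~\ref{lem:ticks}(1), $\Au_{1,2}$ accepts this marking. We apply Lemma~\ref{lem:resize} twice. First we reduce each $U$-block to at most $3n+1$ $L$-blocks. Then we give each $L$-block a length in $[m,m+n]$, for an arbitrary $m\geq m_0$. By Lemma~\ref{lem:ticks}(2), $(m,2(3n+1)(m+n))\in W$. Hence $\sigma(W)\leq6n+2$.

Assume that $\sigma(W)<1/(2m_0)$. Then $W$ contains a pair $(\ell,u)$ with $\ell\geq2m_0u$. Put $U$-ticks at the multiples of $u$ and $L$-ticks at the multiples of $m_0u$. This marking is again accepted, and we can expand each $L$-block to at least $m$ $U$-blocks. We get $(m,2u)\in W$ for all $m\geq m_0$, so $\sigma(W)=0$.

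Therefore, a slope other than $0$ and $\infty$ lies between $1/(6n+2)$ and $6n+2$. The test above, applied outside this range, recognizes the two extreme values. By Proposition~\ref{prop:dual}, all of this transfers to $V(\Ku,\varphi)$, and we obtain the following result.

\begin{theorem}\label{th:approx}
Let $W$ be $S(\varphi)$ or $V(\Ku,\varphi)$, for a $\PHS$ formula $\varphi$ with one downward and one upward parameter. Then $\sigma(W)$ exists. One can decide whether it is $0$ and whether it is $\infty$, and a finite slope can be computed to any given precision. If $\varphi$ is in $\PABB$, a finite slope is at most doubly exponential in the size of $\varphi$ and at most linear in the number of states of $\Ku$.
\end{theorem}

\section{Lower bounds for slopes}

In this section, we first translate systems of difference constraints over the reals into $\PLTL$ (Subsection~\ref{sec:translation}). We then use such systems to realize all positive algebraic slopes (Subsection~\ref{sec:algebraic}) and to simulate counter machines (Subsections~\ref{sec:undec} and~\ref{sec:three}).

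\subsection{Translation of difference systems into $\PLTL$}\label{sec:translation}

A \emph{difference system} $\Du$ consists of a finite non-empty set $Z$ of variables and a finite directed multigraph with an initial state. Let $Z'=\{z'\mid z\in Z\}$. Each edge carries finitely many constraints of the form
\[
s-t\leq a\rho-b\qquad\text{with } s,t\in Z\cup Z'\text{ and } a,b\in\Nat .
\]
Intuitively, $\ell$ is the unit of time and $\rho$ stands for $u/\ell$. We write $s\leq t$ when $a=b=0$.

For a real $\rho>0$, a \emph{$\rho$-run} is an infinite path $e_0e_1\cdots$ from the initial state together with reals $z(k)$, for $z\in Z$ and $k\in\Nat$. In each \emph{round} $k$, the constraints of $e_k$ must hold when $z$ is read as $z(k)$ and $z'$ as $z(k+1)$. Constraints for round $0$ alone can be imposed by using a fresh copy of the initial state. For $D\in\NatP$, a run is \emph{$D$-paced} if there is a real $\kappa\geq1/D$ such that $|z(k)-\kappa k|\leq D$ for all $z$ and $k$.

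\begin{lemma}\label{lem:encode}
Given $\Du$ and $D$, one can construct a $\PLTL$ formula $\varphi$ such that, for all $\ell,u\in\NatP$:
\begin{enumerate}
\item if $(\ell,u)\in S(\varphi)$, then $\Du$ has a $(u/\ell)$-run;
\item if $\Du$ has a $D$-paced $\rho$-run with $\rho\leq D$ and $\rho\leq u/\ell$, then $(\ell,u)\in S(\varphi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each constraint $s-t\leq a\rho-b$ of $\Du$, we introduce two \emph{chains} $s_0,\ldots,s_b$ and $t_0,\ldots,t_a$, where $s_0=s$, $t_0=t$, and the other symbols are fresh. Let $P$ be the set of \emph{points}, consisting of $Z\cup Z'$ and all fresh symbols. A map $\pi:P\to\Nat$ \emph{fits} an edge if $\pi(s_b)\leq\pi(t_a)$ for each constraint of that edge. Suppose that, in addition, all chains satisfy
\begin{equation}\label{eq:metric}
\pi(s_i)-\pi(s_{i-1})\geq\ell
\qquad\text{and}\qquad
\pi(t_i)-\pi(t_{i-1})\leq u .
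\end{equation}
Then $\pi(s)+b\ell\leq\pi(t)+au$ for each constraint of the edge. That is, $\pi/\ell$ satisfies these constraints for $\rho=u/\ell$.

\emph{The formula.} Successive rounds overlap in time, so we distribute them over $N$ \emph{lanes}. Let $h\geq1$ bound all coefficients $a,b$ of $\Du$, and let $N=(h+4)D^2+1$. We use a proposition $p^j$ for each $p\in P$ and $0\leq j<N$. Consider a trace where all these propositions occur infinitely often. For $k=iN+j$, let $\pi_k(p)$ be the position of the $(i+1)$-th occurrence of $p^j$. The trace is \emph{well-formed} if:
\begin{enumerate}
\item[(W1)] $\pi_k(p)\geq1$ and $\pi_{k+N}(p)\geq\pi_k(q)+2$, for all $k$ and all $p,q\in P$;
\item[(W2)] $\pi_{k+1}(z)=\pi_k(z')$, for all $k$ and all $z\in Z$;
\item[(W3)] each $\pi_k$ is non-decreasing along each chain;
\item[(W4)] there is a path $e_0e_1\cdots$ from the initial state such that each $\pi_k$ fits $e_k$.
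\end{enumerate}
A B\"uchi $\NFA$ can check these conditions. By~(W1), the rounds of one lane follow each other without overlap. For each lane, the automaton stores the points of the current round seen so far, together with a guessed edge. This suffices for~(W1), for~(W3), and for checking that each round fits its edge. Condition~(W2) says that $(z')^j$ and $z^{j+1}$ hold at the same positions for $j<N-1$, and that $(z')^{N-1}$ holds exactly at the occurrences of $z^0$ other than the first. Finally, fix $z\in Z$. At position $\pi_k(z')=\pi_{k+1}(z)$, both $e_k$ and $e_{k+1}$ are stored, and the automaton checks that they are consecutive.

Using further propositions to describe an accepting run, we obtain an $\LTL$ formula $\psi$ whose models project onto the well-formed traces. Let $\varphi$ be the conjunction of $\psi$ with the formulas
\[
\Alw\bigl(\Next s_{i-1}^j\rightarrow\Alw_{\leq\ell}\neg s_i^j\bigr)
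\qquad\text{and}\qquad
\Alw\bigl(t_{i-1}^j\rightarrow\Ev_{\leq u}t_i^j\bigr),
\]
for all lanes $j$ and all pairs of consecutive points of the respective chains. Let round $k$ be in lane $j$ of a well-formed trace. By~(W1) and~(W3), the first occurrence of $s_i^j$ from position $\pi_k(s_{i-1})-1$ onwards is $\pi_k(s_i)$. Likewise, the first occurrence of $t_i^j$ from $\pi_k(t_{i-1})$ onwards is $\pi_k(t_i)$. Hence the added conjuncts say exactly that every $\pi_k$ satisfies~\eqref{eq:metric}.

\emph{Proof of (1).} Given a model of $\varphi$, put $z(k)=\pi_k(z)/\ell$. By~(W2), (W4) and~\eqref{eq:metric}, this is a $(u/\ell)$-run.

\emph{Proof of (2).} In round $k$ of the given run, assign real values to the points as follows. The points $z$ and $z'$ get $z(k)$ and $z(k+1)$. The point $s_i$ gets the value of $s$ plus $i$, and $t_i$ gets the value of $t$ plus $i\rho$. All values of round $k$ lie in $[\kappa k-D,\ \kappa(k+1)+(h+1)D]$. Hence the values of round $k+N$ exceed those of round $k$ by at least $\kappa(N-1)-(h+2)D\geq2$.

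Place a point of value $x$ at position $\lfloor\ell(x+D+1)\rfloor$, in the lane of its round. Rounding down preserves every weak inequality between a difference of two numbers and an integer. Since $\rho\ell\leq u$, conditions (W1)--(W4) and~\eqref{eq:metric} hold. Thus the resulting trace extends to a model of $\varphi$ under $(\ell,u)$.
\end{proof}

\subsection{Algebraic slopes}\label{sec:algebraic}

We view the difference of two variables as an \emph{account} which must stay non-negative. As an illustration, take two accounts $d_1,d_2$ and two edges, which increase $(d_1,d_2)$ by at most $(\rho-2,\rho-1)$ and $(2\rho-2,\rho-2)$, respectively. For $1<\rho<2$, each edge feeds one account and drains the other. Some mixture of the two edges sustains both accounts iff $(2\rho-2)(\rho-1)\geq(2-\rho)^2$, that is, iff $\rho\geq\sqrt2$. The general case rests on the following fact.

\begin{lemma}\label{lem:matrix}
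For every real algebraic $\theta$, there are a rational square matrix $M$ and vectors $\mathbf q,\mathbf v$ with positive entries such that $\mathbf q^{T}M=\theta\mathbf q^{T}$ and $M\mathbf v=\theta\mathbf v$.
\end{lemma}
\begin{proof}
Let $C$ be the $n\times n$ companion matrix of the minimal polynomial of $\theta$. As $\theta$ is a simple eigenvalue, $\Real^n$ is the direct sum of the kernel and the image of $C-\theta I$. Let $\mathbf 1$ be the all-one vector. Choose an invertible real matrix $R_0$ which maps the kernel onto $\Real\mathbf 1$ and the image onto $\mathbf 1^{\perp}$. Then $\mathbf 1$ is both a left and a right eigenvector of $R_0CR_0^{-1}$ for $\theta$.

For every invertible $R$, the matrix $M=RCR^{-1}$ therefore has the eigenvectors $\mathbf v=RR_0^{-1}\mathbf 1$ and $\mathbf q^T=\mathbf 1^TR_0R^{-1}$. Both are positive when $R$ is close enough to $R_0$, and such an $R$ can be chosen rational.
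\end{proof}

Fix an algebraic $\theta>0$, and take $M$, $\mathbf q$, $\mathbf v$ as in Lemma~\ref{lem:matrix}, of dimension $n$. Let $g\in\NatP$ be a common denominator of the entries of $M$, and let
\[
E=\{\mathbf a\in g\mathbb Z^n\mid\|\mathbf a-\mathbf v\|_\infty\leq g\}.
\]
For $\mathbf a\in E$, the vectors $\mathbf a$ and $M\mathbf a$ are integral. Their distances from $\mathbf v$ and $\theta\mathbf v$ are bounded independently of the scaling of $\mathbf v$. We scale $\mathbf v$ so that all their entries are positive.

The system $\Du_\theta$ has one state and the variables $y,x_1,\ldots,x_n$. For each $\mathbf a\in E$, it has an edge with the following constraints, where $\mathbf b=M\mathbf a$ and $1\leq i\leq n$:
\[
y'-y\leq\rho,\qquad x_i-x_i'\leq(a_i-1)\rho-b_i,\qquad x_i\leq y .
\]
In a $\rho$-run, the vector $\mathbf d(k)$ with entries $y(k)-x_i(k)$ is non-negative. If round $k$ uses the edge $\mathbf a$, then $\mathbf d(k+1)\leq\mathbf d(k)+\rho\mathbf a-M\mathbf a$, so
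\[
\mathbf q^T\mathbf d(k+1)\leq\mathbf q^T\mathbf d(k)+(\rho-\theta)\,\mathbf q^T\mathbf a .
\]
For $\rho<\theta$, this forces $\mathbf q^T\mathbf d(k)\to-\infty$. Hence there is no $\rho$-run with $\rho<\theta$.

For $\rho=\theta$, let $\mathbf s(k)=g\lfloor k\mathbf v/g\rfloor$, rounded entrywise. In round $k$, use the edge $\mathbf s(k+1)-\mathbf s(k)$, which is in $E$. The vectors
\[
(\theta I-M)\,\mathbf s(k)=(\theta I-M)(\mathbf s(k)-k\mathbf v)
\]
are bounded. Thus, for a large enough $\mathbf d(0)$, the vectors $\mathbf d(k)=\mathbf d(0)+(\theta I-M)\mathbf s(k)$ are non-negative and bounded. The values $y(k)=k\theta$ and $x_i(k)=k\theta-d_i(k)$ form a $\theta$-run, which is $D$-paced for some $D\geq\theta$.

We apply Lemma~\ref{lem:encode} to $\Du_\theta$ and $D$. For model checking, we apply Proposition~\ref{prop:dual}(3) to the formula for $1/\theta$. This gives the following result.

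\begin{theorem}\label{th:algebraic}
For every real algebraic number $\theta>0$, there are $\PLTL$ (hence $\PAB$) formulas $\varphi_\theta$ and $\psi_\theta$ and a Kripke structure $\Ku_\theta$ such that
\[
S(\varphi_\theta)=\{(\ell,u)\in\NatP^2\mid u\geq\theta\ell\}
\quad\text{and}\quad
V(\Ku_\theta,\psi_\theta)=\{(\ell,u)\in\NatP^2\mid u>\theta\ell\}.
\]
\end{theorem}

\subsection{Undecidability of the exact slope}\label{sec:undec}

Let $\tau=(1+\sqrt5)/2$, so that $\tau^2=\tau+1$. We first simulate counter machines by programs with exact real registers. We then show that a difference system can enforce exact arithmetic at $\rho=\tau$.\medskip

\noindent\textbf{Register programs.}
A \emph{register program} has finitely many real registers, all initially $0$. One of them, called $o$, is never updated. The program is a finite directed multigraph with an initial state. Each edge carries either a test $r\leq s$ between two registers, or an update $r:=r+\delta$ with $\delta\in\{1,-1,\tau,-\tau\}$. An \emph{execution} is a path from the initial state along which all tests succeed.

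A conditional is written as two edges with the tests $r\leq s$ and $s\leq r$. It is deterministic only when the two values differ, so the simulation has to avoid ties. In particular, it cannot check a counter for zero by an equality test. Let $\fr(i)=i\tau-\lfloor i\tau\rfloor$. The numbers $\fr(i)$ with $i\geq1$ are irrational and pairwise distinct.

\begin{lemma}\label{lem:program}
Given a deterministic counter machine $\Mach$, started with zero counters, one can construct a register program with a unique maximal execution. This execution simulates $\Mach$, representing a counter value $c$ by the register value $\fr(2c+1)$. It keeps all registers in $[-3,3]$, and it is infinite iff $\Mach$ does not halt.
\end{lemma}
\begin{proof}
We keep the constant $1$ in a register. To \emph{advance} a register from $\fr(i)$ to $\fr(i+1)$, where $i\geq0$, add $\tau$ and then subtract $1$ as long as the value exceeds $1$. To go back from $\fr(i+1)$ to $\fr(i)$, where $i\geq1$, subtract $\tau$ and then add $1$ as long as the value is negative. These loops compare an irrational number with $0$ or $1$, so they meet no tie. The values stay in $[-3,3]$.

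Each counter has a register, initialized to $\fr(1)$. A further register $\Mid$ holds $\fr(1)$ permanently. Two registers $\Lo$ and $\Hi$ hold values $\fr(i)$ with $i$ even and positive. They are initialized to $\fr(2)$ and $\fr(6)$; note that $\fr(2)<\fr(1)<\fr(6)$. Between instructions of $\Mach$, we maintain the following invariant:
\begin{quote}
$\Lo<\Mid<\Hi$, and $\fr(2c+1)\notin[\Lo,\Hi]$ for every value $c\geq1$ that some counter has taken so far.
\end{quote}
Let $r$ be the register of a counter. By the invariant, the counter is zero iff $\Lo<r<\Hi$. To decrement a nonzero counter, go back twice; the new value has been taken before. To increment it, advance $r$ twice, after which $r\neq\Mid$. Then restore the invariant:
\begin{itemize}
\item if $\Lo<r<\Mid$, advance $\Lo$ by two steps at a time until $r<\Lo<\Mid$;
\item if $\Mid<r<\Hi$, advance $\Hi$ by two steps at a time until $\Mid<\Hi<r$.
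\end{itemize}
These loops terminate because every forward orbit of the rotation by $2\tau$ modulo $1$ is dense. The new interval $[\Lo,\Hi]$ is contained in the old one and excludes $r$. Apart from the comparison of $r$ with $\Mid$ after an increment, these tests compare a value of even index with one of odd index. Hence no tie ever occurs. Finally, the halting state gets no outgoing edge.
\end{proof}

\noindent\textbf{Enforcing exact updates.}
We associate a difference system $\Du_\Prog$ with a register program $\Prog$. It has the states of $\Prog$, two variables $x_r,y_r$ for each register $r$, and one more variable $z$. The intended value of register $r$ is $y_r-y_o$.

Consider an edge of $\Prog$. Let $\delta_r\in\{0,\pm1,\pm\tau\}$ be the amount it adds to $r$, and write
\[
(\tau-1)+\delta_r=a_r\tau-b_r\qquad\text{with } a_r,b_r\in\{0,1,2\}.
\]
In particular, $a_o=b_o=1$. The system has two copies of this edge, one for each \emph{mode} $(a,b)\in\{(2,3),(3,5)\}$. Their constraints, for all registers $r$, are:
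\begin{align}
y_r'-y_r&\leq a_r\rho-b_r,\label{eq:y}\\
x_r-x_r'&\leq(a-a_r)\rho-(b-b_r),\label{eq:x}\\
z-z'&\leq(b-1)\rho-(a+b-1),\label{eq:z}\\
x_r\leq y_r,&\qquad z\leq y_o.\label{eq:pos}
\end{align}
All coefficients are in $\Nat$, as required. If the edge tests $r\leq s$, we add $y_r\leq y_s$. In round $0$, we also require $x_r=y_r=y_o$ for all $r$, and $y_o-z\leq2\rho-3$.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item $\Du_\Prog$ has no $\rho$-run with $\rho<\tau$.
\item Every $\tau$-run follows an infinite execution of $\Prog$, in which register $r$ has the value $y_r(k)-y_o(k)$ after $k$ steps.
\item Every infinite execution of $\Prog$ with values in $[-3,3]$ is followed by some $4$-paced $\tau$-run.
\item If $\Du_\Prog$ has $\rho_i$-runs for a sequence $\rho_i\to\tau$, then it has a $\tau$-run.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the accounts $d_r=y_r-x_r$ and $\hat d=y_o-z$, which are non-negative by~\eqref{eq:pos}. In a round with mode $(a,b)$, constraints \eqref{eq:y}--\eqref{eq:z} give
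\begin{equation}\label{eq:accounts}
d_r(k+1)\leq d_r(k)+a\rho-b,\qquad
\hat d(k+1)\leq\hat d(k)+b\rho-(a+b).
\end{equation}
Let $H=d_o+\tau\hat d$. Since $\tau^2=\tau+1$, we get
\begin{equation}\label{eq:energy}
0\leq H(k+1)\leq H(k)+(a+\tau b)(\rho-\tau).
\end{equation}
This cannot hold for all $k$ if $\rho<\tau$, which proves~(1).

\emph{Proof of (2).} Let $\rho=\tau$, and consider the positive numbers
\[
\alpha=2\tau-3,\qquad\beta=5-3\tau,\qquad\lambda=\alpha+\beta=2-\tau=\tau\alpha .
\]
The initial constraints give $d_r(0)=0$ and $H(0)\leq\lambda$. By~\eqref{eq:energy}, $H$ is non-increasing. Hence
\[
0\leq d_o(k)\leq H(k)\leq\lambda\qquad\text{for all }k.
\]
Let $\eta_k\geq0$ be the slack of the inequality for $d_o$ in~\eqref{eq:accounts}, that is, its right side minus its left side. Then $H(k+1)\leq H(k)-\eta_k$, so $\sum_k\eta_k$ converges. The increment $a\tau-b$ is $\alpha$ in the first mode and $-\beta$ in the second, and these two numbers are congruent modulo $\lambda$. Thus, whichever modes are chosen,
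\[
d_o(k)\equiv k\alpha-\sum_{j<k}\eta_j\pmod\lambda .
\]
The ratio $\alpha/\lambda=1/\tau$ is irrational and the sum converges. Therefore every point of $(0,\lambda)$ is a limit point of the sequence $d_o(k)$, and so
\[
\limsup_k d_o(k)=\lambda\qquad\text{and}\qquad\liminf_k d_o(k)=0 .
\]
The first equality forces the non-increasing sequence $H(k)$ to be constantly $\lambda$. Hence all $\eta_k$ are $0$.

Now fix a register $r$. Since $d_o$ has no slack, $d_o(k)-d_r(k)$ is the total slack of~\eqref{eq:y} and~\eqref{eq:x} for $r$ in the first $k$ rounds. This total is non-negative and non-decreasing in $k$. It is at most $d_o(k)$, because $d_r(k)\geq0$. As $\liminf d_o(k)=0$, it is always $0$. Thus~\eqref{eq:y} is an equality in every round, and $y_r-y_o$ changes by exactly $\delta_r$. The constraints added for the tests then show that the path is an execution of $\Prog$.

\emph{Proof of (3).} Let $d(0)=0$. If $d(k)<\beta$, use the first mode in round $k$ and let $d(k+1)=d(k)+\alpha$. Otherwise, use the second mode and let $d(k+1)=d(k)-\beta$. Then $0\leq d(k)<\lambda$ for all $k$. Writing $r(k)$ for the value of register $r$ after $k$ steps, we put
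\[
y_r(k)=k(\tau-1)+r(k),\qquad x_r(k)=y_r(k)-d(k),\qquad z(k)=y_o(k)-(\lambda-d(k))/\tau .
\]
The initial constraints and \eqref{eq:y}--\eqref{eq:z} hold with equality, and~\eqref{eq:pos} and the tests are satisfied. The run is $4$-paced with $\kappa=\tau-1$.

\emph{Proof of (4).} Translate each run so that $y_o(0)=0$, and fix $k$. The initial constraints and \eqref{eq:y}--\eqref{eq:z} bound $y_r(k)$ from above, and $x_r(k)$ and $z(k)$ from below, uniformly over the runs. By~\eqref{eq:pos}, all these values are bounded on both sides. A diagonal argument gives a subsequence of the runs along which, for every $k$, the $k$-th edge is eventually constant and the values of round $k$ converge. All constraints are weak inequalities, so the limit is a $\tau$-run.
\end{proof}

Given a deterministic two-counter machine $\Mach$, let $\Prog$ be the program of Lemma~\ref{lem:program}. Let $\varphi$ be the formula of Lemma~\ref{lem:encode} for $\Du_\Prog$ and $D=4$. If $\Mach$ does not halt, items~(1) and~(3) of Lemma~\ref{lem:rigid} show that $S(\varphi)$ consists exactly of the pairs with $u\geq\tau\ell$. If $\Mach$ halts, there is no $\tau$-run by item~(2). By items~(1) and~(4), there is then an $\varepsilon>0$ such that no $\rho$-run with $\rho<\tau+\varepsilon$ exists. Hence $u\geq(\tau+\varepsilon)\ell$ for all $(\ell,u)\in S(\varphi)$. To keep the slope finite, we put $\varphi_\Mach=\varphi\vee\varphi_2$, where $\varphi_2$ is the formula of Theorem~\ref{th:algebraic} for $\theta=2$. We have proved the following.

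\begin{theorem}\label{th:undec}
Given a deterministic two-counter machine $\Mach$, one can construct a $\PLTL$ formula $\varphi_\Mach$ with one downward and one upward parameter such that:
\begin{itemize}
\item if $\Mach$ does not halt from zero counters, then $S(\varphi_\Mach)=\{(\ell,u)\in\NatP^2\mid u\geq\tau\ell\}$;
\item if it halts, then $\tau<\sigma(S(\varphi_\Mach))\leq2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:undec}
For each of the logics $\PLTL$, $\PAB$, $\PABB$ and $\PHS$, with one downward and one upward parameter:
\begin{enumerate}
\item checking whether $\sigma(S(\varphi))=\tau$ and checking whether $\sigma(V(\Ku,\varphi))=1/\tau$ are $\Pi^0_1$-complete;
\item no algorithm returns, for every $\varphi$ such that $\sigma(S(\varphi))$ is finite, a nonzero integer polynomial vanishing at $\sigma(S(\varphi))$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{th:approx}, it is semi-decidable whether a slope differs from $\tau$, or from $1/\tau$. Non-halting of two-counter machines is $\Pi^0_1$-complete~\cite{Min67}, so hardness follows from Theorem~\ref{th:undec} and Proposition~\ref{prop:dual}.

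For~(2), suppose we could compute such a polynomial for $\varphi_\Mach$. We could then compute an $\varepsilon>0$ such that it has no root in $(\tau,\tau+\varepsilon)$. Approximating the slope within $\varepsilon/3$ would decide whether $\Mach$ halts.
\end{proof}

\subsection{Formulas with three parameters}\label{sec:three}

With two parameters, every finite slope is a computable real by Theorem~\ref{th:approx}. We now add a second upward parameter $u_2$. Let $C(\varphi)\subseteq\Real^2$ be the topological closure of
\[
\{(u/\ell,\ u_2/\ell)\mid(\ell,u,u_2)\in S(\varphi)\}.
\]
We give $u$ priority over $u_2$, so the optimal limit ratios form the lexicographically least point of $C(\varphi)$. A real is \emph{left-computably enumerable} if it is the supremum of a computable sequence of rationals. Examples are $\pi/4$ and the non-computable number $\sum_{i\in K}2^{-i-1}$, where $K\subseteq\Nat$ is the halting set.

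\begin{theorem}\label{th:three}
For every left-computably enumerable $\xi\in(0,1)$, there is a $\PLTL$ formula $\varphi$ with one downward and two upward parameters such that the lexicographically least point of $C(\varphi)$ is $(\tau,\xi)$.
\end{theorem}
\begin{proof}
The set $J=\{c\in\Nat\mid\fr(2c+1)<\xi\}$ is computably enumerable, and $\sup_{c\in J}\fr(2c+1)=\xi$ by density. Take a deterministic non-halting counter machine with an output instruction, such that the values of its first counter at that instruction are exactly the elements of $J$. Let $\Prog$ be the program of Lemma~\ref{lem:program}, where the output instruction is an edge with the test $o\leq o$. Let $r$ be the register of the first counter. To both copies of the output edge in $\Du_\Prog$, we add the constraint $y_r-y_o\leq\nu$, for a second ratio $\nu$. We now speak of $(\rho,\nu)$-runs.

In Lemma~\ref{lem:encode}, we encode this constraint exactly like $y_r-y_o\leq\rho$, but with $\Ev_{\leq u_2}$ in place of $\Ev_{\leq u}$. The same proof, with $D=4$, yields a formula $\varphi$ with two properties. First, each $(\ell,u,u_2)\in S(\varphi)$ gives a $(u/\ell,u_2/\ell)$-run. Second, if there is a $4$-paced $(\rho,\nu)$-run with $0<\rho,\nu\leq4$, then $S(\varphi)$ contains all triples with $u\geq\rho\ell$ and $u_2\geq\nu\ell$.

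The run of Lemma~\ref{lem:rigid}(3) is a $(\tau,\xi)$-run, so $(\tau,\xi)\in C(\varphi)$. By Lemma~\ref{lem:rigid}(1), no point of $C(\varphi)$ has first coordinate below $\tau$. Finally, let $(\tau,\nu)\in C(\varphi)$. The limit argument of Lemma~\ref{lem:rigid}(4) also preserves the new constraint, so there is a $(\tau,\nu)$-run. By Lemma~\ref{lem:rigid}(2), it follows the unique infinite execution of $\Prog$. Hence $\fr(2c+1)\leq\nu$ for all $c\in J$, that is, $\xi\leq\nu$.
\end{proof}

\section{Conclusion}

We have studied the trade-off between one downward and one upward parameter in $\PHS$. Its slope always exists and can be approximated, for both satisfiability and model checking. On the other hand, already for $\PLTL$, every positive algebraic number is a slope, and equality with a fixed quadratic irrational is undecidable. With three parameters, a lexicographically optimal limit ratio can be non-computable.

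Two questions remain open. The first is whether a formula with only two parameters can have a transcendental slope. If not, Corollary~\ref{cor:undec}(2) shows that the degree and the height of finite slopes cannot both be bounded by computable functions of the formula. The second is whether one can decide if the slope of a $\PHS$ formula equals a given positive rational. Our reduction does not address this case, since the proof of Lemma~\ref{lem:rigid} needs an irrational rotation.

\end{document}
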